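# A Short Proof of the Wavelet Thresholding Bound for Sub-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Götze and Zalesky bounded the squared $L^2$ risk of wavelet thresholding by $C(\log n/n)^{2\alpha/(2\alpha+d)}$. The function to be estimated lies in a ball of the Besov space $B^{\alpha,r}_{\tau,\tau}$, $1/\tau=\alpha/d+1/2$, and is determined by $n$ scaling coefficients, observed with independent sub-Gaussian errors. We prove this bound directly from the definition of the Besov norm by finite differences. The proof covers Haar bases and compactly supported orthogonal systems that reproduce polynomials of degree less than $r$ on the cube. It uses no theorem on Besov spaces or nonlinear approximation. The main step is to sample the function on nested lattices and to average over their common shift.

*Key Words and Phrases.* Thresholding, sub-Gaussian noise, minimax risk, Besov spaces, finite differences, shifted lattices.

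## 1 Introduction

This note gives an elementary proof of the main theorem of Götze and Zalesky [10, Theorem 2.3], the risk bound for threshold estimators under an exponential moment condition.

Put $I=[0,1]^d$ and fix an integer $r\ge1$. We write $\|\cdot\|_p$ for the (quasi-)norm of $L^p(I)$ and $\Pi$ for the polynomials of total degree less than $r$. Set

$$\Delta_h^rf(x)=\sum_{j=0}^r(-1)^{r-j}\binom rj f(x+jh),\qquad w_r(f,t)_p=\sup_{|h|\le t}\|\Delta^r_hf\|_p ,$$

where the difference is taken to be zero unless $x,x+rh\in I$. For $\alpha>0$ and $\tau=(\alpha/d+1/2)^{-1}\in(0,2)$, the norm of $B^{\alpha,r}_{\tau,\tau}$ is $\|f\|_\tau+|f|_\alpha$, with

$$|f|_\alpha^\tau=\int_0^\infty\big[t^{-\alpha}w_r(f,t)_\tau\big]^\tau\,\frac{dt}t .$$

Let $D_m$ be the family of dyadic subcubes of $I$ of side $2^{-m}$. Consider spaces $V_0\subset V_1\subset\dots\subset L^2(I)$, where $V_m$ has an orthonormal basis $\{\varphi_J:J\in D_m\}$. We assume that for some constants $K$ and $m_0$:

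* **(W1)** For $J\in D_m$, the function $\varphi_J$ is continuous almost everywhere, is bounded by $K2^{md/2}$, and vanishes at distance greater than $K2^{-m}$ from $J$.
* **(W2)** $\Pi\subset V_{m_0}$. This is the Strang–Fix condition of order $r$ on the cube.

The Haar system satisfies these conditions with $r=1$. Regular compactly supported wavelets of order $r$ satisfy them when they are fitted to the cube as in Cohen, Daubechies and Vial (1993). Below the first level of that construction one may take any nested subspaces of the right dimensions.

Fix $l\ge1$, and put $n=2^{dl}$ and $D=D_0\cup\dots\cup D_l$. The unknown function is $f=n^{-1/2}\sum_{J\in D_l}\beta_J\varphi_J$, and the data are $\beta_J+\xi_J$, $J\in D_l$. Equivalently, we observe

$$Y=f+n^{-1/2}\sum_{J\in D_l}\xi_J\varphi_J .$$

Let $\bar B_{l,M}=\{f\in V_l:\|f\|_\tau+|f|_\alpha<M\}$. For a class $\Theta$ of noises, the minimax risk over all estimators is

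$$\mathbf R_{NL}(M,\Theta)=\sup_{\xi\in\Theta}\ \inf_{\hat f}\ \sup_{f\in\bar B_{l,M}}\mathbf E\|f-\hat f\|_2^2 .$$

A risk bound for thresholding has two parts. The statistical part compares the error in a coefficient $\theta$ with $\min(|\theta|,\epsilon)$, where $\epsilon$ is the threshold. It is short and well known, and we use it in its usual form; see Donoho and Johnstone (1994) and, for non-Gaussian noise, Delyon and Juditsky (1996).

The analytic part shows that the coefficients of $f$ are bounded in $\ell^\tau$. Statistical papers usually quote this fact or define the ball by its coefficients, as in Averkamp and Houdré (2005). The proof in [10] quotes a norm equivalence of DeVore and Popov and a compression theorem of DeVore, Jawerth and Lucier (1992). The standard route to the norm equivalence passes through near-best local polynomials, spline quasi-interpolants and Hardy's inequality; see DeVore and Popov (1988) and DeVore, Jawerth and Popov (1992). It starts from Whitney's theorem in $L^\tau$. When $\alpha>d/2$ we have $\tau<1$, and that theorem is a substantial result in itself (Storozhenko and Oswald (1978); see also the anisotropic version in Dũng, Dũng and Hoa (2013)).

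Our contribution is a direct proof of the analytic part, Lemma 3.2, which needs none of these tools. On a finite grid, Whitney's inequality is linear algebra. Applied on nested lattices, it bounds a wavelet coefficient by a *sum* of differences of $f$. Unlike an integral, a sum can be raised to a power $\tau<1$ term by term. Averaging over the shift of the lattices then produces the integrals that define $w_r(f,t)_\tau$.

The ingredients have precedents. Polynomial approximation on equally spaced nodes with control by differences goes back to Whitney (1957), and was used in $L^p$ on an interval by Storozhenko and Kryakin (1995). Telescoping local polynomials along nested cubes is classical. Averaging over shifted sampling grids in $L^p$, $p<1$, is the device of Runovskii (1994) in trigonometric approximation.

## 2 Results.

### Threshold estimators.

Let $P_m$ be the orthogonal projector onto $V_m$, with $P_{-1}=0$. For $J\in D_m$ put

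$$\psi_J=(P_m-P_{m-1})\varphi_J,\qquad \theta_J=\langle f,\psi_J\rangle .$$

Then $(P_m-P_{m-1})f=\sum_{J\in D_m}\theta_J\varphi_J$, so $f=\sum_{J\in D}\theta_J\varphi_J$. A Borel function $T$ defines the estimator

$$\hat f_T=\sum_{J\in D}T(\langle Y,\psi_J\rangle)\,\varphi_J .$$

The choice $T(y)=y\mathbf 1_{\{|y|>\epsilon\}}$ gives the threshold estimator $\hat f_\epsilon$ of [10], written in the $L^2$ normalization.

**Theorem 2.1** *Assume (W1) and (W2). Let $\alpha>0$ and $\kappa=2\alpha/(2\alpha+d)$. Let $\Theta$ consist of the families of independent variables with*

$$\mathbf E\exp\{t\xi_J\}\le\exp\{Rt^2/2\}\quad\text{for all real }t. \tag{1}$$

*If $\epsilon=A2^{-dl/2}l^{1/2}$ with $A\ge(8Rd\log2)^{1/2}$, then*

$$\mathbf R_{NL}(M,\Theta)\le\sup_{\xi\in\Theta}\ \sup_{f\in\bar B_{l,M}}\mathbf E\|f-\hat f_\epsilon\|_2^2\le C\,2^{-\kappa dl}\,l^{\kappa},$$

*where $C$ depends only on $d,r,\alpha,K,m_0,A$ and $M$.*

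**Remarks.** (i) The theorem contains both the Haar case and the regular case of [10, Theorem 2.3]. The upper bounds on $\alpha$ imposed there are not needed, although for large $\alpha$ the ball may contain only polynomials.

(ii) The treatment of the boundary is left open in [10], and (W1), (W2) make it precise. The proof also applies to periodized systems with periodic differences, since (W2) is used only to give vanishing moments to the $\psi_J$ at fine levels. It applies as well to thresholding in an orthonormal wavelet basis with the same localization and vanishing moments. In that case Parseval's identity replaces Lemma 3.3.

(iii) The printed statement in [10] needs two corrections. First, its threshold has the factors $2^{m/2}$ and $l^{-1/2}$. We use $2^{md/2}$ (absorbed in our normalization) and $l^{1/2}$, as the proof in [10] does. Second, (1) is required there only for some $t>0$, and we read it as holding for all $t$.

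To see why, take the Haar system with $d=1$, $f=0$ and identically distributed noise. Sibling intervals have opposite coefficients, so the levels of $\hat f_\epsilon$ are orthogonal. The finest level gives

$$\mathbf E\|\hat f_\epsilon\|_2^2\ge\mathbf EZ^2\mathbf 1_{\{|Z|>\sqrt n\,\epsilon\}},\qquad Z=(\xi-\xi')/2,$$

where $\xi,\xi'$ are independent copies of the noise. For standard normal noise and $\sqrt n\,\epsilon=Al^{-1/2}$, the right side tends to $1/2$. For noise with density $e^{-|x|}/2$ and $\sqrt n\,\epsilon=Al^{1/2}$, it is at least $\frac14A^2l\,e^{-2A\sqrt l}$, which is not $O(2^{-\kappa l}l^\kappa)$. Yet this noise satisfies the inequality in (1) for $|t|\le1/2$, with $R=4$. It also satisfies the moment condition in Remark (iii) after Theorem 2.3 of [10], so the extension asserted in that remark is false.

### Other noises and quantization.

Theorem 2.1 follows from an inequality that holds for every noise and every rule $T$ with

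$$T(y)=0\ \text{ for }|y|<\epsilon,\qquad |T(y)-y|\le\epsilon\ \text{ for all }y. \tag{2}$$

Put

$$Z_J=\sqrt n\,\langle Y-f,\psi_J\rangle,\qquad H(\epsilon)=\max_{J\in D}\mathbf EZ_J^2\mathbf 1_{\{|Z_J|>\sqrt n\,\epsilon/2\}} .$$

**Theorem 2.2** *Assume (W1) and (W2), and let $\alpha>0$, $\epsilon>0$. If $T$ satisfies (2), then for all $f\in V_l$*

$$\mathbf E\|f-\hat f_T\|_2^2\le C\big(\epsilon^{2-\tau}|f|_\alpha^\tau+\epsilon^2+H(\epsilon)\big),$$

*where $C$ depends only on $d,r,\alpha,K$ and $m_0$.*

**Corollary 2.3** *Assume (W1) and (W2). The following bounds hold with $C$ independent of $l$, $\delta$ and $f\in\bar B_{l,M}$.*

*(a) Let the $\xi_J$ be independent and centred, with $\mathbf E|\xi_J|^p\le R$ for some $p\ge2$. If $\epsilon=n^{-(p-2)/(2(p-\tau))}$, then $\mathbf E\|f-\hat f_\epsilon\|_2^2\le C\epsilon^{2-\tau}$.*

*(b) Let the noise and $\epsilon$ be as in Theorem 2.1 or as in (a). If $T$ rounds to the nearest multiple of $\delta$, where $\delta\ge2\epsilon$, then $\mathbf E\|f-\hat f_T\|_2^2\le C(\delta^{2-\tau}+\delta^2)$.*

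Since $2-\tau=2\tau\alpha/d$, these are the rates over $\bar B_{l,M}$ in Theorem 2.5 of [10] and, for bounded $\delta$, in Theorems 2.6 and 2.7 there.

### Linear estimators.

For completeness we include the linear bound [10, Theorem 2.1]. Its proof is the standard one and is independent of the rest of the note.

**Proposition 2.4** *Consider the Haar system and independent centred noise with $\mathbf E\xi_J^2\le R$. Let $1\le p<\infty$ and $\gamma=\alpha-d\max(0,1/p-1/2)>0$, and put $m=\lfloor dl/(2\gamma+d)\rfloor$. If $f\in V_l$ and $w_1(f,t)_p\le Mt^\alpha$ for all $t>0$, then*

$$\mathbf E\|f-P_mY\|_2^2\le C2^{-2\gamma dl/(2\gamma+d)},$$

*with $C$ independent of $l$ and $f$.*

Since $w_1$ is monotone, the condition on $f$ holds uniformly on every ball of $B^{\alpha,1}_{p,q}$, $q>0$.

## 3 Proofs.

Until the end of the proof of Theorem 2.2, constants depend only on $d,r,\alpha,K,m_0$.

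By (W1), $\psi_J=\varphi_J-P_{m-1}\varphi_J$ is a combination of boundedly many basis functions located near $J$, with coefficients of modulus at most one. So there is a constant $L\ge1$ such that each $J\in D_m$ lies in a cube $Q_J\subset I$ of side $t_m=\min(1,L2^{-m})$ with

$$|\varphi_J|+|\psi_J|\le C2^{md/2}\mathbf 1_{Q_J},\qquad \sum_{J\in D_m}\mathbf 1_{Q_J}\le C. \tag{3}$$

Also $\|\psi_J\|_2\le1$ and $\psi_J\perp V_{m-1}$. By (W2), $\psi_J\perp\Pi$ when $m>m_0$.

Let $N=2dr^2$ and $G=\{0,\dots,N-1\}^d$. For a function $g$ on $G$ put

$$\omega(g)=\max\{|\Delta_h^rg(x)|:\ h\in\mathbb Z^d,\ x\in G,\ x+rh\in G\}.$$

**Lemma 3.1** *For every $g:G\to\mathbb R$ there is $q\in\Pi$ with $\max_G|g-q|\le C\omega(g)$.*

*Proof.* The seminorm $\omega$ vanishes on $\Pi|_G$. All norms on the finite-dimensional quotient $\mathbb R^G/\Pi|_G$ are equivalent, so it suffices to show that $\omega(g)=0$ implies $g\in\Pi|_G$.

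Let $q$ be the polynomial of degree less than $r$ in each variable that agrees with $g$ on $E=\{0,\dots,r-1\}^d$. The $r$-th differences of $g-q$ along the axes vanish. Extending from $E$ one coordinate at a time, we get $g=q$ on $G$.

Suppose that $q$ has total degree $s\ge r$. Its homogeneous part $q_s$ of degree $s$ is nonzero and has degree less than $r$ in each variable, so $q_s(h)\ne0$ for some $h\in E$. Since $s\le d(r-1)$, we have $sh\in G$. Then $s!\,q_s(h)=\Delta_h^sq(0)=\Delta_h^{s-r}\Delta_h^rg(0)=0$, a contradiction. □

We also use the following consequence of Lagrange's interpolation formula. If $S$ is a half-open cube of side $a$ and $\Gamma$ is any translate of $(2a/N)\mathbb Z^d$, then

$$\sup_S|q|\le C\max_{S\cap\Gamma}|q|,\qquad q\in\Pi. \tag{4}$$

Indeed, $S\cap\Gamma$ is a product grid with $N/2\ge r$ points in each direction, and each factor $(x-x_i)/(x_j-x_i)$ in the formula has modulus at most $N/2$.

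**Lemma 3.2** *For $f\in V_l$ we have $\ \sum_{m>m_0}\sum_{J\in D_m}|\theta_J|^\tau\le C|f|_\alpha^\tau$.*

*Proof.* Fix $J\in D_m$ with $m>m_0$. Write $t=t_m$ and let $Q$ be the cube $Q_J$, taken half-open. For $k\ge0$ let $\mathcal S_k$ be the partition of $Q$ into half-open cubes of side $2^{-k}t$. Put $b_k=2^{-k}t/N$. For a shift $u\in[0,b_0)^d$ consider the nested lattices

$$\Gamma_k=u+b_k\mathbb Z^d,\qquad \Gamma_0\subset\Gamma_1\subset\cdots .$$

For $S\in\mathcal S_k$, the set $S\cap\Gamma_k$ is a scaled copy of $G$. Let $\omega_S$ be the value of $\omega$ for the restriction of $f$ to this set. Lemma 3.1 gives $q_S\in\Pi$ with $|f-q_S|\le C\omega_S$ on $S\cap\Gamma_k$.

*Telescoping.* Let $x\in Q$ be a continuity point of $f$, and let $S_k\in\mathcal S_k$ contain $x$. Both $q_{S_k}$ and $q_{S_{k+1}}$ approximate $f$ on $S_{k+1}\cap\Gamma_k$. So (4) gives

$$|q_{S_{k+1}}(x)-q_{S_k}(x)|\le C(\omega_{S_k}+\omega_{S_{k+1}}).$$

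Next apply (4) on the same set to the polynomial $q_{S_{k+1}}-f(x)$. Since $\omega_S\le2^r\sup_S|f-f(x)|$, we get

$$|q_{S_{k+1}}(x)-f(x)|\le C\sup_{S_{k+1}}|f-f(x)|\longrightarrow0 .$$

Hence $|f(x)-q_Q(x)|\le C\sum_k\omega_{S_k}$, and by (W1) this holds for almost every $x\in Q$. As $\theta_J=\langle f-q_Q,\psi_J\rangle$, integration and (3) yield

$$|\theta_J|\le Ct^{-d/2}\sum_{k\ge0}\ \sum_{S\in\mathcal S_k}|S|\,\omega_S . \tag{5}$$

*Raising to the power $\tau$.* Put $X_k=\sum_{S\in\mathcal S_k}|S|\,\omega_S^\tau$ and $\sigma=\max(0,d/\tau-d)$. Then

$$\sum_{S\in\mathcal S_k}|S|\,\omega_S\le t^{d-d/\tau}\,2^{k\sigma}X_k^{1/\tau}.$$

For $\tau\ge1$ this is Hölder's inequality. For $\tau<1$ it is the inequality $\sum\omega_S\le(\sum\omega_S^\tau)^{1/\tau}$.

Since $d/\tau-d/2=\alpha$, we have $\sigma<\alpha$. Put $\rho=(\sigma+\alpha)/2$. Then (5) gives $|\theta_J|\le Ct^{-\alpha}\sup_k2^{k\rho}X_k^{1/\tau}$. As $t\ge2^{-m}$,

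$$|\theta_J|^\tau\le C\,2^{m\alpha\tau}\sum_{k\ge0}2^{k\rho\tau}X_k . \tag{6}$$

*Averaging over the shift.* The function

$$F_k=\sum_{h\in\mathbb Z^d,\ |h|_\infty<N}|\Delta^r_{b_kh}f|^\tau$$

depends on $m$ and $k$, but not on $J$ or $u$. Bounding the maximum in $\omega_S^\tau$ by a sum, we obtain

$$X_k\le N^d\,b_k^d\sum_{x\in Q\cap\Gamma_k}F_k(x).$$

Because $b_0/b_k$ is an integer, the mean of the right side over $u\in[0,b_0)^d$ equals $N^d\int_QF_k$. The left side of (6) does not depend on $u$. So (6) remains true with $X_k$ replaced by $\int_{Q_J}F_k$.

Now sum over $J\in D_m$. We use the bounded overlap in (3) and the bound $\int_IF_k\le(2N)^dw_r(f,\sqrt d\,2^{-k}t_m)_\tau^\tau$. This gives

$$\sum_{J\in D_m}|\theta_J|^\tau\le C\sum_{k\ge0}2^{-k(\alpha-\rho)\tau}\,W_{m+k},\qquad W_j=\big[2^{j\alpha}w_r(f,\sqrt d\,L2^{-j})_\tau\big]^\tau .$$

Since $w_r$ is nondecreasing, $\sum_jW_j\le C|f|_\alpha^\tau$. As $\rho<\alpha$, summation over $m$ completes the proof. □

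The next lemma is needed only because the $\varphi_J$ of different levels are not orthogonal. It is the estimate underlying the compression theorem of DeVore, Jawerth and Lucier (1992). We prove it by a pointwise splitting in the manner of Hedberg (1972).

**Lemma 3.3** *If $0\le a_J\le\epsilon$ for all $J\in D$, then*

$$\Big\|\sum_{J\in D}a_J|\varphi_J|\Big\|_2^2\le C\epsilon^{2-\tau}\sum_{J\in D}a_J^\tau .$$

*Proof.* Put $g_m=\sum_{J\in D_m}a_J|\varphi_J|$, $\lambda_m=2^{md/2}\epsilon$ and $U=(\sum_m\lambda_m^{2-\tau}g_m^\tau)^{1/2}$. By (3),

$$\int_Ig_m^\tau\le C2^{md(\tau/2-1)}\sum_{J\in D_m}a_J^\tau,\qquad\text{so}\qquad \|U\|_2^2\le C\epsilon^{2-\tau}\sum_{J\in D}a_J^\tau .$$

We have $g_m\le C\lambda_m$ by (3), and $g_m\le U(U/\lambda_m)^{2/\tau-1}$ by the definition of $U$. At each point, use the first bound when $\lambda_m\le U$ and the second when $\lambda_m>U$. Since $\tau<2$, the two geometric series give $\sum_mg_m\le CU$. □

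*Proof of Theorem 2.2.* For all real $\theta$ and $z$,

$$|T(\theta+z)-\theta|\le3\min(|\theta|,\epsilon)+3|z|\mathbf 1_{\{|z|>\epsilon/2\}}. \tag{7}$$

Indeed, by (2) the left side is at most $\epsilon+|z|$, which proves (7) if $|z|>\epsilon/2$ or $|\theta|\ge\epsilon/2$. In the remaining case $T(\theta+z)=0$.

Put $z_J=n^{-1/2}Z_J$, $a_J=\min(|\theta_J|,\epsilon)$ and $\zeta_J=|z_J|\mathbf 1_{\{|z_J|>\epsilon/2\}}$. By (7),

$$|\hat f_T-f|\le3\sum_{J\in D}a_J|\varphi_J|+3\sum_{J\in D}\zeta_J|\varphi_J| .$$

The levels $m\le m_0$ contain boundedly many cubes, so Lemma 3.2 gives $\sum a_J^\tau\le C(|f|_\alpha^\tau+\epsilon^\tau)$. By Lemma 3.3, the first sum has squared norm at most $C(\epsilon^{2-\tau}|f|_\alpha^\tau+\epsilon^2)$.

For the second sum, the bounded overlap in (3) gives

$$\mathbf E\Big\|\sum_{J\in D_m}\zeta_J|\varphi_J|\Big\|_2^2\le C\sum_{J\in D_m}\mathbf E\zeta_J^2\le C2^{(m-l)d}H(\epsilon).$$

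Take square roots and add over $m\le l$. By the triangle inequality, the second sum has expected squared norm at most $CH(\epsilon)$. □

*Proof of Theorem 2.1.* The first inequality follows from the definition of $\mathbf R_{NL}$. For the second, Bessel's inequality gives

$$Z_J=\sum_{J'\in D_l}c_{J'}\xi_{J'},\qquad c_{J'}=\langle\varphi_{J'},\psi_J\rangle,\qquad\sum c_{J'}^2\le1. \tag{8}$$

By independence, $Z_J$ satisfies (1). Markov's inequality then gives $\mathbf P(|Z_J|>v)\le2e^{-v^2/(2R)}$ for all $v>0$. Integrating this tail from $v=\sqrt n\,\epsilon/2=A\sqrt l/2$, and using $A^2\ge 8Rd\log 2$, we get

$$H(\epsilon)\le(2v^2+4R)\,e^{-v^2/(2R)}\le(A^2l/2+4R)/n\le2\epsilon^2 .$$

Since $\epsilon\le A$, we have $\epsilon^2\le A^\tau\epsilon^{2-\tau}$. Theorem 2.2 therefore bounds the risk by $C(M^\tau+A^\tau)\epsilon^{2-\tau}$. Finally $2-\tau=2\kappa$, so $\epsilon^{2-\tau}=A^{2\kappa}2^{-\kappa dl}l^\kappa$. □

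*Proof of Corollary 2.3.* (a) The Marcinkiewicz–Zygmund inequality states that $\mathbf E|\sum\eta_i|^p\le C_p\mathbf E(\sum\eta_i^2)^{p/2}$ for independent centred $\eta_i$. Together with (8) and Minkowski's inequality in $L^{p/2}$, it gives $\mathbf E|Z_J|^p\le C_pR$. Hence

$$H(\epsilon)\le C(\sqrt n\,\epsilon)^{2-p}=C\epsilon^{2-\tau}.$$

Since $\epsilon\le1$, the claim follows from Theorem 2.2.

(b) Rounding satisfies (2) with $\delta/2$ in place of $\epsilon$. In both cases $H(\delta/2)\le H(\epsilon)\le C\epsilon^{2-\tau}\le C\delta^{2-\tau}$, and Theorem 2.2 applies. □

*Proof of Proposition 2.4.* By Jensen's inequality,

$$\|f-P_kf\|_p^p\le2^{kd}\sum_{J\in D_k}\int_J\int_J|f(x)-f(y)|^p\,dx\,dy\le2^dw_1(f,\sqrt d\,2^{-k})_p^p .$$

The function $g_k=P_{k+1}f-P_kf$ is constant on the cubes of $D_{k+1}$, so

$$\|g_k\|_2\le2^{(k+1)d\max(0,1/p-1/2)}\|g_k\|_p\le CM2^{-k\gamma}.$$

Summing over $k\ge m$ and adding the variance, we get $\mathbf E\|f-P_mY\|_2^2\le CM^22^{-2m\gamma}+R2^{(m-l)d}$. The stated choice of $m$ gives the result. □
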